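# A Square-Root Law for Variational Annealed Importance Sampling with Local Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference scales to hierarchical models by replacing each intractable likelihood term with a lower bound. Semi-DAIS tightens these bounds by running $K$ steps of differentiable annealed importance sampling on every local latent variable. We ask how large $K$ must be, given $N$ data points, for inference about the *global* latent variable to be correct. Our main tool is a converse to the usual consistency theory. In regular models with bounded scores, a variational method that is tight at one parameter value and loose by $\varepsilon$ per data point near another must err by order $\varepsilon$ in between, however its bounds are learned. For a logistic mixed model we deduce that $K\gg\sqrt N$ is necessary, even when all tuning parameters and surrogate potentials are learned, and we construct chains for which it is sufficient. Under the tuning used in earlier convergence analyses the threshold is exactly $K\gg N$.

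## 1 Introduction

In many hierarchical models the quantities of interest are global, such as a treatment effect or a variance component. The local latent variables, one per data point, only need to be integrated out. Variational inference does this approximately, and in a way that is compatible with data subsampling.

Jankowiak and Phan (2022) proposed to improve the approximation by giving each local latent variable its own chain of differentiable annealed importance sampling (DAIS; Geffner and Domke, 2021; Zhang et al., 2021). They call the method Semi-DAIS. In their experiment, 16 steps close up to half of the ELBO gap between mean-field inference and an oracle that integrates the local variables out exactly. This suggests a question: *how many steps does it take to recover the oracle's inferences about the global variable?*

The size of the gap does not obviously settle this. A gap that is constant in the global variable is harmless, and bias comes only from its variation (Turner and Sahani, 2011). Once base distributions, step sizes and temperatures are learned, there is no formula for that variation, and the gap need not even be smooth.

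We get around this difficulty by deleting data. Removing a point can increase the optimal total gap only in proportion to the error in the global posterior. On the other hand, rejection sampling uses nothing but deletions to turn a dataset on which the bound is tight into one on which it is loose. So the error must be large somewhere along the way (Sec. 4.1). This argument applies to any variational family.

We then show that $S$ chains of $K$ steps, started from any Normal distribution, leave a gap of order at least $1/(SK)$ (Sec. 4.2). In Sec. 5 we combine these results with matching upper bounds. For a logistic mixed model, correct global inference takes more than order $N^{3/2}$ leapfrog steps per pass through the data.

## 2 Problem setting

We consider a dataset $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ and a model
$$
p(\mathcal D,w_{1:n},z)=p(z)\prod_{i=1}^n p(w_i\mid z)\,p(y_i\mid w_i,z,x_i)
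$$
with global variable $z$ and local variables $w_i\in\mathbb R^d$. The oracle works with $f_i(z)=\log p(y_i\mid z,x_i)$. Covariates are drawn from a fixed distribution, and $P_z$ denotes the law of one data point. Data are i.i.d. from $P_{z^*}$ for some $z^*$.

**Assumption 1.** The variable $z$ ranges over a compact convex set $\mathcal Z\subset\mathbb R^D$ with nonempty interior. The prior density is bounded above and away from zero. Each $f_i$ is $C^2$, with gradient and Hessian bounded in norm by a constant $L$ for all $(x_i,y_i)$. Finally, $\mathrm{KL}(P_z\,|\,P_{z'})\ge c|z-z'|^2$.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on the sample size or on the number or length of the chains.

A *method* specifies, for each dataset, a set of admissible tuples $(q,\Delta_1,\dots,\Delta_n)$. Here $q$ is a distribution on $\mathcal Z$, and $\Delta_i(z)\ge0$ is the gap of a lower bound on $f_i(z)$. The objective is
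$$
\mathcal L=\sum_{i=1}^n\mathbb E_q[f_i(z)-\Delta_i(z)]-\Omega(q).\tag{1}
$$
For Bayesian inference $\Omega(q)=\mathrm{KL}(q\,|\,p(z))$. For model learning $q$ is a point mass and $\Omega=0$.

We impose one structural requirement: *dropping $\Delta_i$ from an admissible tuple gives an admissible tuple for the dataset without point $i$.* This holds whether the variational parameters are per-datum, shared or amortized.

The method returns the distribution $\hat q$ from a tuple whose objective is within $1/n$ of the supremum $\mathcal L^*(\mathcal D)$. We assume that $\hat q$ and $\mathcal L^*$ are measurable in the data. Write $\mu(\cdot)$ for the mean and $\mathrm{Var}(\cdot)$ for the trace of the covariance, and define
$$
\mathrm{err}(\mathcal D)=\big|\mu(\hat q)-\mu(p(\cdot\mid\mathcal D))\big|+\mathrm{Var}(\hat q),\qquad
\mathcal R_N=\max_{N\le n\le\kappa N}\ \sup_{z^*\in\mathcal Z}\ \mathbb E\,\mathrm{err}(\mathcal D).
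$$
Here $N\ge2$, the method is held fixed as $n$ varies, and $\kappa=2$ unless stated otherwise. The variance term excludes approximations that match the mean by being diffuse. For the exact posterior its expectation is $O(1/n)$.

A sequence of methods indexed by $N$ is *accurate* if $\mathcal R_N=o(N^{-1/2})$. This asks that the center be right on the scale of the posterior. It does not ask for a calibrated covariance.

## 3 Background

### 3.1 Differentiable annealed importance sampling

Fix $z$ and a data point, and let $\pi(w)=p(w\mid y_i,z,x_i)$. A *chain* is specified by a Normal base distribution $q_0$, a momentum distribution $\nu=\mathcal N(0,M)$, potentials $V_k$, step sizes $\eta_k\ge0$ and refresh parameters $\gamma_k\in[0,1]$. Starting from $(w_0,v_0)\sim q_0\otimes\nu$, step $k=1,\dots,K$ is
$$
\begin{aligned}
u&=w_{k-1}+\tfrac{\eta_k}{2}M^{-1}v_{k-1}, & \hat v_k&=v_{k-1}-\eta_k\nabla V_k(u),\\
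w_k&=u+\tfrac{\eta_k}{2}M^{-1}\hat v_k, & v_k&\sim\mathcal N(\gamma_k\hat v_k,(1-\gamma_k^2)M).
\end{aligned}
$$
The importance weight
$$
W=\frac{\pi(w_K)}{q_0(w_0)}\prod_{k=1}^K\frac{\nu(\hat v_k)}{\nu(v_{k-1})}\tag{2}
$$
has mean one for any potentials (Geffner and Domke, 2021; Zhang et al., 2021; Jankowiak and Phan, 2022). The product $e^{f_i}W$ can be computed without knowing $f_i$. Averaging $S$ independent copies of $W$ into $\bar W$ gives a lower bound on $f_i$ with gap $\Delta_i=-\mathbb E\log\bar W$.

### 3.2 Semi-DAIS

Semi-DAIS inserts these gaps into Eqn. 1. In its original form $S=1$, the refresh parameter is constant, and
$$
V_k=-(1-\beta_k)\log q_0-\beta_k\log\pi.
$$
The base distributions, inverse temperatures and step sizes are learned.

We use the name more broadly. Every ingredient of a chain may be learned, and may depend on $z$ and on the data point. In particular, the potentials may be arbitrary surrogates. Zero step sizes recover Gaussian variational inference when $S=1$, and local importance weighting when $S>1$.

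## 4 From gaps to bias

### 4.1 A converse to consistency

We say that a method has *defect at most $\varepsilon_0$ at $z_0$* if, for some constant $C_0$, every nonempty dataset has an admissible tuple with
$$
\Omega(q)\le C_0\log 2n,\qquad \mathbb E_q|z-z_0|\le 1/n,\qquad \Delta_i(z)\le\varepsilon_0+C_0|z-z_0|.\tag{3}
$$
If $\varepsilon_0=0$, the method is *anchored* at $z_0$. The first two conditions are met by a point mass in model learning, and by a narrow Normal distribution restricted to $\mathcal Z$ in Bayesian inference. A typical anchor is a parameter value at which the local variables have no effect on the data.

**Proposition 1.** *Suppose Assumption 1 holds and a method has defect at most $\varepsilon_0$ at $z_0$. Suppose also that every admissible tuple satisfies*
$$
\Delta_i(z)\ge\varepsilon_1\quad\text{whenever }|z-z_1|\le r\text{ and }(x_i,y_i)\in\mathcal Y_1,
$$
*where $0\le\varepsilon_1\le1$, $r>0$ and $P_{z_1}(\mathcal Y_1)>0$. Let $A\ge L|z_1-z_0|$ and $\kappa>e^A$. Then*
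$$
\mathcal R_N\ \ge\ c\,\varepsilon_1-C\varepsilon_0-C\,\frac{\log N}{N}.
$$
*This remains true when $z^*$ is restricted to the segment from $z_0$ to $z_1$. The constants depend only on the model, $C_0$, $r$, $P_{z_1}(\mathcal Y_1)$, $A$ and $\kappa$.*

The proof is in Sec. A.2. It assumes nothing about the smoothness or complexity of the variational family. In particular, a fixed method that is anchored at one point and loose near another cannot be uniformly consistent.

### 4.2 A floor for every chain

Let $g^\star$ denote the symmetric decreasing rearrangement of a function $g\ge0$ on $\mathbb R^{2d}$, and let $\varphi$ be the standard Normal density. Define
$$
\delta(\pi)=\inf_{q_0\ \mathrm{Normal}}\Big\|\big(\sqrt{\pi\otimes\varphi}\big)^\star-\big(\sqrt{q_0\otimes\varphi}\big)^\star\Big\|_2 .
$$
This measures the non-Gaussianity of $\pi$ that no volume-preserving map of phase space can remove.

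**Lemma 1.** *Every chain with $K$ steps has gap at least $\delta(\pi)^2/K$. With $S$ independent copies the gap is at least $c\,\delta(\pi)^2/(SK)$, where $c$ is an absolute constant.*

The proof is in Sec. A.3.

### 4.3 Discussion

The hypothesis on the defect in Proposition 1 cannot be dropped. Consider Student's t regression with known degrees of freedom, written as a Gamma scale mixture as in the experiment of Jankowiak and Phan (2022). The local posteriors of the log precisions are all translates of one density. With per-datum Normal approximations the optimal gap is therefore the same for every $z$ and every data point. Model learning then returns the exact maximum likelihood estimate from a loose bound.

Proposition 1 shows that such a cancellation is impossible once the method is anchored anywhere.

## 5 Convergence analysis

We now consider the logistic mixed model
$$
w_i\sim\mathcal N(0,1),\qquad y_i\sim\mathrm{Binomial}\big(m,\ \sigma(b\cdot x_i+\sqrt s\,w_i)\big),\tag{4}
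$$
where $\sigma$ is the logistic function and $m\ge2$ is fixed. The covariates are bounded and $\mathbb E[xx^\top]$ is nonsingular. The global variable is $z=(b,s)$, with $b$ in a closed ball and $s\in[0,1]$. The prior density is bounded above and away from zero. We verify Assumption 1 in Sec. A.4.

### 5.1 Arbitrary tunings

Semi-DAIS is anchored at every point $(b_0,0)$ as soon as it may use base $\varphi$ with zero step sizes, together with a narrow $q$. Indeed, the log likelihood is $m\sqrt s$-Lipschitz in $w$, so Gaussian concentration bounds the resulting gap $\mathrm{KL}(\varphi\,|\,\pi)$ by $m^2s/2$. This covers the parameterization of the chains in Jankowiak and Phan (2022) and every enlargement of it.

**Proposition 2.** *Consider the model in Eqn. 4.*

*(a) Every version of Semi-DAIS with $S$ chains of $K$ steps that is anchored at some $(b_0,0)$ satisfies*
$$
\mathcal R_N\ge\frac{c}{SK}-C\,\frac{\log N}{N},
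$$
*with constants that depend only on the model and $C_0$. Accuracy therefore requires $SK/\sqrt N\to\infty$.*

*(b) For every $K\ge2$ there is an anchored version, with $S=1$, unrestricted $q$ and $C_0$ independent of $K$, such that $\mathcal R_N\le C/K+C/N$. If $K/\sqrt N\to\infty$, it is accurate and $\mathbb E\,\mathrm{KL}(\hat q\,|\,p(\cdot\mid\mathcal D))\to0$.*

The proof is in Sec. A.5. Part (a) applies to model learning as well as to Bayesian inference. Part (b) uses surrogate potentials built from the exact local posterior, and its role is to show that (a) is sharp.

### 5.2 The Langevin tuning

Zhang et al. (2021) and Jankowiak and Phan (2022) analyze DAIS for linear regression under the following tuning, which we apply to the local chains.

**Assumption 2.** We take $S=1$, $M=1$, $q_0=\varphi$, $\gamma_k=0$, $\beta_k=k/K$ and $\eta_k=\eta_0K^{-1/4}$ for a fixed $\eta_0>0$. The potentials are the geometric ones of Sec. 3.2.

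**Proposition 3.** *Consider Bayesian inference in the model of Eqn. 4 under Assumption 2, with unrestricted $q$. For all $K$ above a constant, the maximizer of the objective satisfies*
$$
\frac{c}{\sqrt K}-C\,\frac{\log N}{N}\ \le\ \mathcal R_N\ \le\ \frac{C}{\sqrt K}+\frac CN .
$$
*The method is thus accurate if and only if $K/N\to\infty$, and in that case $\mathbb E\,\mathrm{KL}(\hat q\,|\,p(\cdot\mid\mathcal D))\to0$.*

The proof is in Sec. A.6. With this tuning, each local chain needs more steps than there are data points.

## 6 Related work

Geffner and Domke (2022) also apply importance weighting and uncorrected annealing to each local variable separately. Rates for the gap of a single chain are given by Grosse et al. (2013) for perfect transitions and by Zhang et al. (2021) for linear regression.

General contraction theorems for variational posteriors deduce consistency from a small gap (Zhang and Gao, 2020). Wang and Blei (2019) and Westling and McCormick (2019) study variational estimators through a profiled objective. The observation that variational learning is drawn toward parameters where the bound is tight is due to Turner and Sahani (2011). Proposition 1 turns it into an inequality for arbitrary families.

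The closest results concern importance sampling. For a fixed simulator, the $1/S$ bias of simulated maximum likelihood and the resulting condition $S\gg\sqrt N$ are classical (Lee, 1995). Chérief-Abdellatif et al. (2025) give sufficient growth conditions for importance weighted variational inference, and Ogden (2017) gives sufficient conditions on the score of a general approximate likelihood. Our Lemma 3 is a Bayesian result of the same kind. We know of no earlier necessary condition that allows the sampler to be learned, and of no earlier threshold for uncorrected annealing.

Several of our tools are borrowed. Level-set volumes are a known obstruction for volume-preserving flows (Draxler et al., 2024; Kazandjian et al., 2025), and Lemma 1 bounds how fast momentum refreshment can overcome it. The construction in Proposition 2(b) is in the spirit of escorted simulations (Vaikuntanathan and Jarzynski, 2008). Sec. A.6 uses the Poisson equation method of Mattingly et al. (2010).

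## 7 Discussion

In the model we studied, annealing cannot improve on the exponent of plain importance weighting, and the Langevin tuning is quadratically worse.

Our lower bounds concern the optimum of the objective, in the worst case over parameters and over a window of sample sizes. They require bounded scores. We have not determined the best threshold for chains restricted to geometric potentials, nor shown that learning the tuning attains the bound in Proposition 2(a).

## A Appendix

Sec. A.1 collects facts about the exact posterior. Secs. A.2 and A.3 prove the general results. Sec. A.4 establishes properties of the mixed model, which Secs. A.5 and A.6 use to prove Propositions 2 and 3.

### A.1 Posterior concentration

Let the data be i.i.d. from $P_{z^*}$. Put $\Lambda(z)=\sum_i[f_i(z)-f_i(z^*)]$ and $u=\sqrt n\,|z-z^*|$, and let
$$
\xi=n^{-1/2}\sup_z|\nabla\Lambda(z)-\mathbb E\nabla\Lambda(z)|.
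$$

**Lemma 2.** *Under Assumption 1, each moment of $\xi$ is bounded uniformly in $n$ and $z^*$, and*
$$
-Cu^2-\xi u\le\Lambda(z)\le-cu^2+\xi u.\tag{5}
$$
*If $\Theta$ is $\sqrt n\,\lambda$-Lipschitz and $q\propto p(z\mid\mathcal D)e^{-\Theta(z)}$, then $\mathbb E_qu^2\le C(1+\xi+\lambda)^2$.*

*Proof.* The functions $\nabla f_i$ are uniformly bounded and Lipschitz on a compact subset of $\mathbb R^D$. Hoeffding's inequality and Dudley's chaining bound therefore give the moment bounds.

The score has mean zero, so $\mathrm{KL}(P_{z^*}|P_z)\le\frac L2|z-z^*|^2$. Hence $\mathbb E\Lambda(z)=-n\,\mathrm{KL}(P_{z^*}|P_z)$ lies between $-Cu^2$ and $-cu^2$. Integrating the gradient along a segment gives $|\Lambda-\mathbb E\Lambda|\le\xi u$, and Eqn. 5 follows.

Let $\zeta=1+\xi+\lambda$ and normalize $\Theta(z^*)=0$. The function $p(z)e^{\Lambda-\Theta}$ is bounded below by a constant on $\{u\le1/\zeta\}$. By convexity of $\mathcal Z$, this set has volume at least $c\,n^{-D/2}\zeta^{-D}$. The same function is at most $Ce^{-cu^2}$ on $\{u\ge C\zeta\}$. Thus
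$$
\mathbb E_qu^2\le C\zeta^2+C\zeta^D\int_{C\zeta}^\infty u^{D+1}e^{-cu^2}du\le C\zeta^2.\qquad\square
$$

In particular, $\mathbb E\,\mathrm{Var}(p(\cdot\mid\mathcal D))\le C/n$.

**Lemma 3.** *Under Assumption 1, suppose the gaps $\Delta_i$ are prescribed and $\varepsilon$-Lipschitz in $z$, with $\varepsilon\le C$. Let $\hat q$ maximize the Bayesian objective over all distributions. Then*
$$
\mathbb E\,\mathrm{err}\le C(\varepsilon+1/n),\qquad \mathbb E\,\mathrm{KL}(\hat q\,|\,p(\cdot\mid\mathcal D))\le Cn\varepsilon^2(1+n\varepsilon^2).
$$

*Proof.* Let $\Theta=\sum_i\Delta_i$ and $q^t\propto p(z\mid\mathcal D)e^{-t\Theta}$ for $t\in[0,1]$. Then $\hat q=q^1$, and $q^0$ is the posterior. With $\zeta=1+\xi+\sqrt n\,\varepsilon$, Lemma 2 gives $\mathbb E_{q^t}|z-z^*|^2\le C\zeta^2/n$. Hence $\mathbb E\,\mathrm{Var}(\hat q)\le C(1/n+\varepsilon^2)$.

If $\sqrt n\,\varepsilon\ge1$, the two means differ by at most $C\zeta/\sqrt n$, which has expectation at most $C\varepsilon$. Otherwise we reach the same conclusion from
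$$
\Big|\frac{d}{dt}\mu(q^t)\Big|=|\mathrm{Cov}_{q^t}(z,\Theta)|\le n\varepsilon\,\mathrm{Var}(q^t)\le C\varepsilon\zeta^2.
$$
Finally, $\mathrm{KL}(q^1|q^0)=\int_0^1t\,\mathrm{Var}_{q^t}(\Theta)\,dt\le Cn\varepsilon^2\zeta^2$. $\square$

### A.2 Proof of Proposition 1

Define the optimal total gap $\Gamma(\mathcal D)=\log p(\mathcal D)-\mathcal L^*(\mathcal D)$.

**Deleting one point.** Let $\mathcal D_{-i}$ be $\mathcal D$ without point $i$, and abbreviate $p_{\mathcal D}=p(\cdot\mid\mathcal D)$. The tuple returned on $\mathcal D$ restricts to an admissible tuple on $\mathcal D_{-i}$. Since $\Delta_i\ge0$,
$$
\mathcal L^*(\mathcal D_{-i})\ge\mathcal L^*(\mathcal D)-1/n-\mathbb E_{\hat q}f_i .
$$
Bayes' rule gives $\log p(\mathcal D_{-i})=\log p(\mathcal D)+\log\mathbb E_{p_{\mathcal D}}e^{-f_i}$.

Both $f_i$ and $\exp\{f_i(\mu(p_{\mathcal D}))-f_i\}$ have uniformly bounded Hessians. Taylor expansion about the respective means therefore yields
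$$
\mathbb E_{\hat q}f_i\le f_i(\mu(\hat q))+C\,\mathrm{Var}(\hat q),\qquad
\log\mathbb E_{p_{\mathcal D}}e^{-f_i}\le-f_i(\mu(p_{\mathcal D}))+C\,\mathrm{Var}(p_{\mathcal D}).
$$
As $f_i$ is $L$-Lipschitz, we obtain for every $i$
$$
\Gamma(\mathcal D_{-i})-\Gamma(\mathcal D)\le C\,\mathrm{err}(\mathcal D)+C\,\mathrm{Var}(p_{\mathcal D})+1/n.\tag{6}
$$

**The total gap at $z_0$.** The tuple in Eqn. 3 shows that $\mathcal L^*\ge\sum_if_i(z_0)-n\varepsilon_0-C\log2n$. For data from $P_{z_0}$, Jensen's inequality gives $\mathbb E[\log p(\mathcal D)-\sum_if_i(z_0)]\le0$. Hence
$$
\mathbb E_{z_0}\Gamma\le n\varepsilon_0+C\log 2n.\tag{7}
$$

**The total gap at $z_1$.** Apply Eqn. 5 with $z^*=z_1$, in the form $\Lambda\le C\xi^2-cu^2$. Let $n'$ be the number of data points in $\mathcal Y_1$.

If $|z-z_1|\le r$, then $\sum_i\Delta_i(z)\ge\varepsilon_1n'$. Otherwise $u^2\ge nr^2\ge r^2\varepsilon_1n'$. In both cases
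$$
\Lambda(z)-\sum_i\Delta_i(z)\le C\xi^2-c\,\varepsilon_1n'.
$$
Since $\Omega\ge0$, it follows that $\mathcal L^*\le\sum_if_i(z_1)+C\xi^2-c\,\varepsilon_1n'$.

Integrating only over $|z-z_1|\le1/n$ gives $\log p(\mathcal D)\ge\sum_if_i(z_1)-C\log2n$. Therefore
$$
\mathbb E_{z_1}\Gamma\ge c\,\varepsilon_1n-C\log(n+2).\tag{8}
$$
This also holds for the empty dataset, where $\Gamma\ge0$.

**Thinning.** Let $z_t=(1-t)z_0+tz_1$. Draw $n_0=\lfloor\kappa N\rfloor$ points from $P_{z_0}$, along with independent uniform variables $U_i$ on $[0,1]$. Let $\mathcal D_t$ consist of the points with
$$
U_i\le\exp\{-At+f_i(z_t)-f_i(z_0)\}.
$$
Because $|\partial_tf_i(z_t)|\le A$, points are only ever deleted. Given the original sample, each surviving point is deleted at rate $A-\partial_tf_i(z_t)\in[0,2A]$.

The size $n_t$ of $\mathcal D_t$ is $\mathrm{Binomial}(n_0,e^{-At})$. Given $n_t$, the surviving points are i.i.d. from $P_{z_t}$.

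Sum Eqn. 6 over all deletions and take expectations. The total deletion rate is at most $2An_t$, and $\mathbb E[n_t\mathrm{Var}(p_{\mathcal D_t})]\le C$ by Lemma 2. Thus
$$
\mathbb E\Gamma(\mathcal D_1)-\mathbb E\Gamma(\mathcal D_0)\le C\int_0^1\mathbb E[n_t\,\mathrm{err}(\mathcal D_t)]\,dt+C.
$$
By Eqns. 7 and 8, the left side is at least $n_0(c\,\varepsilon_1-\varepsilon_0)-C\log N$.

Since $\kappa e^{-A}>1$, Hoeffding's inequality gives $\mathbb P(n_t<N)\le Ce^{-cN}$. As $\mathrm{err}$ is bounded, the right side is at most $Cn_0\mathcal R_N+C$, and only parameters on the segment are involved. Dividing by $n_0$ completes the proof. $\square$

### A.3 Proof of Lemma 1

The only property of the $k$th leapfrog map $\Phi_k$ that we use is that it is a volume-preserving bijection. After a linear change of momentum variables we may therefore assume $\nu=\varphi$.

On $L^2(\mathbb R^{2d})$ define
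$$
U_kg=g\circ\Phi_k,\qquad
(R_kg)(w,\hat v)=\sqrt{\varphi(\hat v)}\ \mathbb E\left[\frac{g(w,v_k)}{\sqrt{\varphi(v_k)}}\ \middle|\ \hat v_k=\hat v\right].
$$
Both operators preserve nonnegativity, and $U_k$ is unitary. The operator $R_k$ is unitarily equivalent to the Ornstein–Uhlenbeck operator in the momentum, whose eigenvalues are $1,\gamma_k,\gamma_k^2,\dots$. It is thus self-adjoint with spectrum in $[0,1]$. Since $(1-t)^2\le1-t^2$ on $[0,1]$,
$$
\|g-R_kg\|^2\le\|g\|^2-\|R_kg\|^2.\tag{9}
$$

Set $h_K=\sqrt{\pi\otimes\varphi}$. Recursively define $g_k=U_kh_k$, and $h_{k-1}=R_{k-1}g_k$ for $k\ge2$. Finally set $h_0=\sqrt{q_0\otimes\varphi}$. Eqn. 2 can be written as
$$
\sqrt W=\frac{h_K(w_K,\hat v_K)}{h_0(w_0,v_0)}\prod_{k=1}^{K-1}\sqrt{\frac{\varphi(\hat v_k)}{\varphi(v_k)}}.
$$
Integrating out the steps from last to first gives $\mathbb E\sqrt W=\langle h_0,g_1\rangle$.

Eqn. 9 telescopes to $\sum_{k=2}^K\|g_k-h_{k-1}\|^2\le1-\|g_1\|^2$. Adding $\|g_1-h_0\|^2=1+\|g_1\|^2-2\mathbb E\sqrt W$, we find
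$$
\sum_{k=1}^K\|g_k-h_{k-1}\|^2\le2-2\mathbb E\sqrt W=\mathbb E(\sqrt W-1)^2 .
$$

Volume preservation gives $g_k^\star=h_k^\star$. Rearrangement does not increase $L^2$ distances between nonnegative functions (Lieb and Loss, 2001, Theorem 3.5). By the triangle and Cauchy–Schwarz inequalities,
$$
\delta(\pi)\le\|h_K^\star-h_0^\star\|\le\sum_{k=1}^K\|g_k-h_{k-1}\|\le\sqrt{K\,\mathbb E(\sqrt W-1)^2}.
$$
Finally, $t-1-\log t\ge(\sqrt t-1)^2$ and $\mathbb E\bar W=1$ imply $-\mathbb E\log\bar W\ge\mathbb E(\sqrt{\bar W}-1)^2$. This proves the case $S=1$.

For general $S$, let $X_j=W_j-1$ and $H(t)=\sqrt{1+t^2}-1$. The function $H$ is even, convex and comparable to $\min(t^2,|t|)$. On $t\ge-1$ it is also comparable to $(\sqrt{1+t}-1)^2$.

Let $\epsilon_j$ be independent random signs. Symmetrization, followed by the Paley–Zygmund inequality for the signs, gives
$$
\mathbb EH(\bar W-1)\ge\mathbb EH\Big(\frac1{2S}\sum_j\epsilon_jX_j\Big)\ge c\,\mathbb E\min\Big(\frac{|X|^2}{S^2},\frac{|X|}{S}\Big),
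$$
where $|X|$ is the Euclidean norm of $(X_1,\dots,X_S)$. Both entries of the minimum are at least $S^{-2}\sum_j\min(X_j^2,|X_j|)$. Hence $\mathbb E(\sqrt{\bar W}-1)^2\ge(c/S)\,\mathbb E(\sqrt W-1)^2$. $\square$

### A.4 Properties of the mixed model

Write $a=b\cdot x$, which ranges over a compact interval.

**Assumption 1.** If $F$ is smooth with bounded derivatives, then $\mathbb EF(a+\sqrt s\,w)$ satisfies $\partial_s=\frac12\partial_a^2$ and is smooth up to $s=0$. The response probabilities are of this form and are positive. This gives the bounds on the derivatives of $f_i$.

For identifiability let $\chi_j(a,s)=\mathbb E\,\sigma(a+\sqrt s\,w)^j$. The Jacobian determinant of $(\chi_1,\chi_2)$ equals
$$
\tfrac12(\partial_a\chi_1)^2\,\partial_a\big(\partial_a\chi_2/\partial_a\chi_1\big).
$$
For $s=0$ the ratio $\partial_a\chi_2/\partial_a\chi_1$ is $2\sigma(a)$. For $s>0$ it is twice the mean of $\sigma(t)$ under the density proportional to $\sigma'(t)e^{-(t-a)^2/2s}$, so its $a$-derivative is $2\,\mathrm{Cov}(\sigma(t),t)/s>0$. The determinant is therefore positive on $\mathbb R\times[0,\infty)$.

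For each $s$, the function $\chi_1$ increases strictly from 0 to 1 in $a$. Its level sets are thus graphs over $s$, and $\chi_2$ increases strictly along them. So $(\chi_1,\chi_2)$ is injective with nonsingular Jacobian, and hence bi-Lipschitz on compact rectangles.

Now $\chi_1$ and $\chi_2$ are the means of the bounded statistics $y/m$ and $y(y-1)/(m(m-1))$. Pinsker's inequality, applied conditionally on $x$, gives
$$
\mathrm{KL}(P_z|P_{z'})\ge c\,\mathbb E\big[((b-b')\cdot x)^2+(s-s')^2\big]\ge c|z-z'|^2.
$$

**Local posteriors.** Put $\tau=\sqrt s$, and extend all definitions to $\theta=(a,\tau)$ with $\tau\in[-1,1]$. Let
$$
\ell(w)=\log\mathrm{Binomial}(y\mid m,\sigma(a+\tau w)),\qquad V_\beta=w^2/2-\beta\ell,\qquad\pi_\beta\propto e^{-V_\beta}.
$$
Then $\pi=\pi_1$, $|\ell'|\le m$ and $1\le V_\beta''\le1+m/4$. Moreover $V_1''>1$ everywhere if $\tau\ne0$.

**Lemma 4.** *For each $s_*>0$, $\delta(\pi)$ is bounded away from zero over all $a$, $y$ and $s\ge s_*$.*

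*Proof.* The functional $\delta$ is Lipschitz in Hellinger distance, so by compactness it is enough to prove positivity.

The distance in the definition of $\delta$ depends only on the variance of $q_0$. It is continuous in that variance and tends to $\sqrt2$ as the variance tends to 0 or $\infty$. If $\delta(\pi)=0$, the infimum is therefore attained. The two rearrangements then coincide, so $\int\pi^\alpha=\int q_0^\alpha$ for all $\alpha>0$.

Since $-\log\pi=w^2/2+O(1+|w|)$, we have $\sqrt\alpha\int\pi^\alpha\to1/\varphi(0)$ as $\alpha\to0$. This forces $q_0$ to have variance one. Taking $\alpha$th roots and letting $\alpha\to\infty$ then gives $\max\pi=\varphi(0)$. But $V_1''>1$ implies $1=\int\pi<\max\pi/\varphi(0)$, a contradiction. $\square$

**Tame functions.** Call a smooth function of positions, momenta and bounded parameters $(\theta,\beta,\eta)$ *tame* if it and each of its partial derivatives are bounded by a polynomial in the positions and momenta. Tameness is preserved by products, composition and Gaussian averaging. Taylor remainders in $\eta$, divided by the corresponding power of $\eta$, are also tame.

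Define $\mathcal A_\beta\psi=\psi'-V_\beta'\psi$. For tame $F$, let $\bar F=F-\mathbb E_{\pi_\beta}F$. The equation $\mathcal A_\beta\psi=\bar F$ has the solution
$$
\psi(w)=\int_0^\infty\bar F(w-t)\,e^{V_\beta(w)-V_\beta(w-t)}dt=-\int_0^\infty\bar F(w+t)\,e^{V_\beta(w)-V_\beta(w+t)}dt.\tag{10}
$$
Use the first expression for $w\le0$ and the second for $w\ge0$. The exponential is then at most $e^{mt-t^2/2}$, and differentiation under the integral produces only polynomially bounded factors. So $\psi$ is tame.

**From $\theta$ to $z$.** Suppose a gap is even in $\tau$ and has $C^2$ norm at most $\varepsilon$ in $\theta$. Then $|\partial_\tau\Delta|\le\varepsilon|\tau|$, so the gap is $C\varepsilon$-Lipschitz in $z=(b,s)$.

### A.5 Proof of Proposition 2

**Part (a).** Take $z_0=(b_0,0)$ and $z_1=(b_0,s_1)$, where $s_1\in(0,1]$ satisfies $Ls_1\le1/2$. Let $r=s_1/2$. By Lemmas 1 and 4, every gap is at least $c/(SK)$ on $|z-z_1|\le r$. Proposition 1 applies with $\varepsilon_0=0$, $A=1/2$ and $\kappa=2>e^{1/2}$.

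**Part (b).** We move samples along a monotone transport in small stages, and refresh the momentum after each stage.

Let $T$ be the increasing map that pushes $\varphi$ to $\pi$. The contraction theorem of Caffarelli (2000) says that the monotone map from $e^{-V}$ to $e^{-\tilde V}$ is $\sqrt{\sup V''/\inf\tilde V''}$-Lipschitz. Applying it in both directions gives $(1+m/4)^{-1/2}\le T'\le1$.

Differentiating the identities that define $T$ gives
$$
T''=T'\,(V_1'(T)\,T'-w),\qquad\partial_\theta T=-\psi(T),
$$
where $\psi$ is given by Eqn. 10 with $\beta=1$ and $F=\partial_\theta\ell$. By induction, $T$ is tame.

Let $J=\lfloor K/2\rfloor$ and define
$$
T_j=(1-j/J)\,\mathrm{id}+(j/J)\,T,\qquad G_j=T_j\circ T_{j-1}^{-1}.
$$
The $T_j'$ are bounded away from zero, so $G_j$ and $G_j^{-1}$ are tame.

Take $q_0=\varphi$ and $M=1$. Stage $j$ consists of two steps of size $\eta$, whose potentials have negative gradients
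$$
\frac{G_j(u)-u}{\eta^2}\qquad\text{and}\qquad\frac{G_j^{-1}(u)-u}{\eta^2}.
$$
We use $\gamma=1$ between the two steps and $\gamma=0$ after the second. If $K$ is odd, we append a step of size zero.

Starting from $(w,v)$, the two midpoints are $u=w+\eta v/2$ and $u'=G_j(u)+\eta v$. The stage ends at
$$
\hat v=\frac{G_j^{-1}(u')-u}{\eta}=v\int_0^1(G_j^{-1})'\big(G_j(u)+t\eta v\big)\,dt,\qquad w'=u'+\eta\hat v/2.
$$
This map is tame up to and including $\eta=0$, where it equals $(G_j(w),\,v/G_j'(w))$. The intermediate momentum cancels from Eqn. 2. Hence the gap $\Delta(\theta,\eta)$ extends smoothly through $\eta=0$. It is even in $\eta$ by the symmetry $v\mapsto-v$, and even in $\tau$ by the symmetry $(w,v)\mapsto(-w,-v)$.

At $\eta=0$ we have $w_K=T(w_0)$ and $\pi(w_K)/\varphi(w_0)=1/T'(w_0)$. Eqn. 2 then gives
$$
\Delta(\theta,0)=\sum_{j=1}^J\mathbb E\,\omega\!\left(\frac{T_j'(w_0)}{T_{j-1}'(w_0)}\right),\qquad\omega(t)=\tfrac12(t^{-2}-1)+\log t .
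$$
Here $\omega(1)=\omega'(1)=0$, and the argument equals $1+(T'-1)/(JT'_{j-1})$. Each summand is therefore $O(J^{-2})$ in $C^2(\theta)$, and $\Delta(\theta,0)$ is $O(1/K)$ in $C^2(\theta)$.

Now take $\eta=\bar\eta\,\tau$ with $\bar\eta>0$ small enough, depending on $K$. The gap $\Delta(\theta,\bar\eta\tau)$ is still $O(1/K)$ in $C^2(\theta)$. It is even in $\tau$, and it vanishes at $\tau=0$, where the chain does not move.

The gap is thus $C/K$-Lipschitz in $z$ and at most $Cs/K$. So the method is anchored, and Lemma 3 gives the remaining claims. $\square$

### A.6 Proof of Proposition 3

Write $\eta$ for the common step size and $h=\eta^2$, so that $Kh^2$ is constant. Take $K$ large enough that $h(1+m/4)\le1$. Below, $O(\cdot)$ applied to an expectation refers to the $C^2$ norm in $\theta$.

**Stability.** The chain is
$$
w_k=w_{k-1}+\eta v_{k-1}-\tfrac h2V_{\beta_k}'\big(w_{k-1}+\tfrac\eta2v_{k-1}\big),
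$$
with independent standard Normal momenta. If $\ell'$ is replaced by zero, this is a centered Gaussian autoregression with coefficient $1-h/2$ and variance at most one. Since $|\ell'|\le m$, the actual chain stays within distance $m$ of that autoregression. So all moments of $w_k$ are bounded uniformly in $k$ and $K$.

The first and second $\theta$-derivatives of $w_k$ start at zero. Each obeys a linear recursion with multiplier $1-\frac h2V''_{\beta_k}\in[0,1-h/2]$. The forcing term is $h$ times a polynomially bounded function of $w_{k-1}$, $v_{k-1}$ and the lower-order derivatives. By Minkowski's inequality, their moments are uniformly bounded too. Consequently
$$
\mathbb EF(w_{k-1},v_{k-1})=O(1)\quad\text{for tame }F,\text{ uniformly in }k\text{ and }K.
$$

**An averaging estimate.** Let $\psi_\beta$ be tame and let $\Psi_\beta(w)=\int_0^w\psi_\beta$. The new position $w'$ after one step is invariant under $(\eta,v)\mapsto(-\eta,-v)$, so averages over $v$ are even in $\eta$. Taylor expansion gives
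$$
\mathbb E_v\Psi_\beta(w')-\Psi_\beta(w)=\tfrac h2\mathcal A_\beta\psi_\beta(w)+h^2F(w)
$$
with $F$ tame. Also $\mathbb E[\Psi_{\beta_{k+1}}(w_k)-\Psi_{\beta_k}(w_k)]=O(1/K)$ for $k<K$. Summing over $k$ and telescoping,
$$
h\sum_{k=1}^K\mathbb E\,\mathcal A_{\beta_k}\psi_{\beta_k}(w_{k-1})=O(1+Kh^2)=O(1).\tag{11}
$$

**Upper bound.** Let $e_k=V_{\beta_k}(w_k)+\frac12\hat v_k^2-V_{\beta_k}(w_{k-1})-\frac12v_{k-1}^2$ be the energy error of step $k$. Rearranging Eqn. 2,
$$
\Delta=\log p(y\mid z,x)-\frac1K\sum_k\mathbb E\,\ell(w_{k-1})+\sum_k\mathbb E\,e_k.\tag{12}
$$
We have $\log p(y\mid z,x)=\int_0^1\mathbb E_{\pi_\beta}\ell\,d\beta$, and the Riemann sum on the grid $\{\beta_k\}$ has error $O(1/K)$. Apply Eqn. 11 to the solution of Eqn. 10 with $F=\ell$. It shows that the first two terms of Eqn. 12 add up to $O(1/(Kh))=O(h)$.

For the energy error, abbreviate $V=V_{\beta_k}$ and expand about the midpoint $u$:
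$$
e=-\frac{\eta^3}{8}(V'V'')(u)\,(v+\hat v)+\frac{\eta^3}{48}V'''(u)\,(v^3+\hat v^3)+\eta^5F_1 .
$$
Substitute $u=w+\eta v/2$ and $\hat v=v-\eta V'(u)$, and average over $v$. The average is even in $\eta$, and we obtain
$$
\mathbb E_ve=h^2\,\mathcal A_{\beta_k}\Big(\tfrac1{16}V'''-\tfrac18V'V''\Big)(w)+h^3F_2(w),
$$
with $F_1$ and $F_2$ tame. By Eqn. 11, $\sum_k\mathbb Ee_k=O(h+Kh^3)=O(h)$.

Thus $\Delta=O(K^{-1/2})$ in $C^2(\theta)$. The gap is even in $\tau$ by reflection, so it is $CK^{-1/2}$-Lipschitz in $z$. Lemma 3 gives the upper bound and the claim about the KL divergence.

**The defect.** At $s=0$ every potential is $w^2/2$ up to a constant. With $\lambda=1-h/4$, the leapfrog step conserves $w^2/\lambda+v^2$, and $\mathbb Ew_k^2$ stays in $[\lambda,1]$. Eqn. 12 becomes
$$
\Delta=\tfrac12(\lambda^{-1}-1)(1-\mathbb Ew_K^2)\le Ch^2.
$$
Together with the Lipschitz bound, this shows that the defect at $(b_0,0)$ is at most $C/K$.

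**The floor.** Let $\rho_k$ be the law of $w_k$, and let $\hat\rho_k$ be the law of $(w_k,\hat v_k)$. Write $\mathcal H$ for differential entropy. Volume preservation gives $\mathcal H(\hat\rho_k)=\mathcal H(\rho_{k-1})+\mathcal H(\varphi)$. All these entropies are finite, by induction using subadditivity and finite second moments. Hence
$$
\mathrm{KL}(\hat\rho_k\,|\,\rho_k\otimes\varphi)=\mathcal H(\rho_k)-\mathcal H(\rho_{k-1})+\tfrac12(\mathbb E\hat v_k^2-1).
$$
Summing and comparing with Eqn. 2,
$$
\Delta=\mathrm{KL}(\rho_K|\pi)+\sum_{k=1}^K\mathrm{KL}(\hat\rho_k\,|\,\rho_k\otimes\varphi)\ \ge\ \tfrac12(\mathbb E_\pi w-\mathbb Ew_K)^2+\tfrac12\sum_{k=1}^K(\mathbb E\hat v_k)^2 .
$$
The inequality uses data processing and Talagrand's transport inequality for the 1-strongly log-concave densities $\pi$ and $\varphi$.

Since $w_k-w_{k-1}=\frac\eta2(v_{k-1}+\hat v_k)$, we have $\mathbb Ew_K=\frac\eta2\sum_k\mathbb E\hat v_k$. The Cauchy–Schwarz inequality now gives
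$$
\Delta\ge\frac{(\mathbb E_\pi w)^2}{2+Kh/2}.
$$

For $y=m$ and $\tau>0$ the likelihood is strictly increasing in $w$, so $\mathbb E_\pi w>0$. Take $z_0$, $z_1$ and $r$ as in Sec. A.5. By compactness, $\Delta\ge cK^{-1/2}$ whenever $y=m$ and $|z-z_1|\le r$. Proposition 1 with $\mathcal Y_1=\{y=m\}$ yields
$$
\mathcal R_N\ge cK^{-1/2}-C/K-C\log N/N.
$$
For large $K$ the second term is absorbed by the first. $\square$
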